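# How Often Can Shapley Values Rank an Irrelevant Feature First in Monotone Classifiers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Marques-Silva showed that, for each $n\ge4$, some Boolean function of $n$ features gives the largest absolute Shapley value to an irrelevant feature, that is, to a feature occurring in no abductive explanation. Their function is not monotone, and the issue is established at one instance. One might therefore hope that monotonicity keeps the issue rare. This paper shows that it does not, for exact Shapley values under the uniform distribution. For every large $n$, we construct a balanced monotone Boolean function that ranks an irrelevant feature first on all but an $O(\log^2 n/\sqrt n)$ fraction of its instances. We also prove that every balanced monotone Boolean function ranks only relevant features first on at least a $1/(32\sqrt n)$ fraction, so the exponent $1/2$ is optimal. Finally, even a linear threshold function can exhibit the issue on almost all instances of one of its classes.

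## 1 Introduction

Shapley values [1] are a standard way of ranking the features behind a prediction [2]. Abductive explanations [3] instead select minimal sets of features that force the prediction. A feature that occurs in none of these sets is *irrelevant*.

Huang and Marques-Silva [4, 5] identified several conflicts between the two approaches. In the conflict they call issue I5, an irrelevant feature is ranked above every other feature. Proposition 6 of [5] gives, for each $n\ge4$, a function and an instance with this issue.

That result does not say how many predictions of one classifier can be affected. Moreover, its function is not monotone, whereas many applications require monotone classifiers. For a monotone classifier, the marginal contributions of a feature never have opposite signs, so they cannot cancel.

This paper determines, up to logarithmic factors, how far the result of [5] extends to balanced monotone classifiers. Throughout, features are Boolean, the input distribution is uniform, and Shapley values are computed exactly for the 0/1 prediction. Let $\delta(n)$ be the least fraction of instances *without* issue I5, over the balanced monotone functions of $n$ features. The main result is

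$$\frac{1}{32\sqrt n}\;\le\;\delta(n)\;\le\;O\!\left(\frac{\log^2 n}{\sqrt n}\right).$$

The upper bound comes from an explicit function. The lower bound is a guarantee for Shapley values: on that fraction of the instances, flipping any top-ranked feature changes the prediction.

Two further constructions address possible objections. If the exceptional fraction is allowed to grow to $O(n^{-1/4}\log n)$, then irrelevant features of both signs can exceed all relevant features by any fixed factor. Also, a linear threshold function can exhibit I5 on almost all instances of one class.

**Organization.** Section 2 fixes notation and reviews related work. Section 3 specializes Shapley values and relevancy to monotone functions. Section 4 states the results with their proof ideas, and Section 5 concludes. Full proofs are in Appendix A.

## 2 Preliminaries

**Boolean functions.** A classifier is a non-constant function $\kappa:\{0,1\}^n\to\{0,1\}$ of the features $\mathcal F=\{1,\dots,n\}$. An instance is a pair $(\mathbf v,\kappa(\mathbf v))$, which we identify with the point $\mathbf v$. The classifier is:

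- *monotone* if raising a feature never lowers $\kappa$;
- *balanced* if each class contains half of the points;
- a *threshold function* if $\kappa(\mathbf x)=[\sum_i w_ix_i\ge w_0]$ for some real weights.

Here $[\cdot]$ is the 0/1 value of a statement.

For a real function $g$ on $\{0,1\}^n$, let $D_ig(\mathbf x)$ be its value with $x_i$ set to 1 minus its value with $x_i$ set to 0. Feature $i$ is *pivotal* at $\mathbf x$ if $D_i\kappa(\mathbf x)\ne0$.

**Shapley values for explainability.** Let $\phi(\mathcal S)$ be the average of $\kappa$ over the points that agree with $\mathbf v$ on $\mathcal S$. As in [5],

$$\mathsf{Sv}(i;\mathbf v)=\sum_{\mathcal S\subseteq\mathcal F\setminus\{i\}}\frac{|\mathcal S|!\,(n-|\mathcal S|-1)!}{n!}\big(\phi(\mathcal S\cup\{i\})-\phi(\mathcal S)\big).$$

By the efficiency property, these values sum to $\kappa(\mathbf v)-\mathbb E\kappa$. A feature is *top-ranked* if it maximizes $|\mathsf{Sv}(i;\mathbf v)|$.

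**Logic-based explanations.** A set $\mathcal X\subseteq\mathcal F$ is *sufficient* for $\mathbf v$ if every point that agrees with $\mathbf v$ on $\mathcal X$ has class $\kappa(\mathbf v)$. An *abductive explanation* (AXp) is a subset-minimal sufficient set.

**Feature (ir)relevancy.** A feature is *necessary* if it belongs to every AXp. It is *relevant* if it belongs to some AXp, and *irrelevant* if it belongs to none.

**Related work.** Conflicts between Shapley values and relevancy were first found by enumeration [4]. Among the 1,048,544 instances of the non-constant functions of four features, 1,664 exhibit I5 [6]. Later constructions cover any number of features [5], non-Boolean classifiers [7] and regression models [8]. They establish the issues at selected instances.

Arenas, Rodriguez-Reveco and Schild [9] bound the size of the Shapley value of an irrelevant feature in decision trees and tree ensembles. They also measure how often an irrelevant feature outranks a relevant one in trained models. AXp's of monotone classifiers are studied in [10]. We know of no earlier worst-case bounds on the frequency of I5 for monotone or threshold functions.

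Several of our tools are classical. Formula (1) below is Owen's integral formula [11], and the Fourier facts are in [12]. The comparison used in (10) is a discrete form of Kato's inequality [13], and the truncation that follows it is a standard device for elliptic equations. The checksum in Proposition 2 is that of Varshamov and Tenengolts [14].

## 3 Relating Shapley Values with Relevancy under Monotonicity

**The issue.** Following [5], an instance $\mathbf v$ exhibits **I5** if some irrelevant feature $i$ satisfies

$$|\mathsf{Sv}(j;\mathbf v)|<|\mathsf{Sv}(i;\mathbf v)|\quad\text{for all } j\ne i .$$

For $0\le\rho\le1$, let $\mathbf v^\rho$ be the random point obtained by flipping each coordinate of $\mathbf v$ independently with probability $(1-\rho)/2$. Define

$$A_i(\mathbf v)=\int_0^1\Pr[\,i\text{ is pivotal at }\mathbf v^\rho\,]\,d\rho .$$

This quantity does not depend on $v_i$. The following facts are standard.

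**Proposition 1.** Let $\kappa$ be monotone. Then

$$\mathsf{Sv}(i;\mathbf v)=(v_i-\tfrac12)\,A_i(\mathbf v).\tag{1}$$

If $i$ is pivotal at $\mathbf v$, then $i$ is necessary. If $v_i\ne\kappa(\mathbf v)$, then $i$ is irrelevant.

Features are thus ranked by $A_i$. We say that $i$ *supports* the prediction if $v_i=\kappa(\mathbf v)$, and *opposes* it otherwise.

**Example 1.** Let $\kappa=x_1\lor(x_2\land x_3\land x_4)$, which appears in [9] up to complementing features. At $(0,1,1,1)$ the only AXp is $\{2,3,4\}$. Here $A_1=17/32$ and $A_2=A_3=A_4=15/32$, so I5 occurs. At the other fifteen points, feature 1 is both top-ranked and relevant.

## 4 Bounding the Frequency of Issue I5

This section gives the statements and the ideas of their proofs. We begin with the main construction.

**Proposition 2.** For every sufficiently large $n$, there is a balanced monotone function of $n$ features that exhibits I5 on all but an $O(\log^2n/\sqrt n)$ fraction of its instances. Outside this fraction, the $\lfloor\log_2n\rfloor$ features with the largest absolute Shapley values are all irrelevant.

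*Proof idea.* The function is a majority vote, except in a band of $O(\log n)$ levels around a tie. Inside the band it also depends on $O(\log n)$ special features and on a checksum of the votes. The checksum changes slowly enough to preserve monotonicity. Seen from an instance well outside the band, it acts as a uniformly random threshold.

Averaged over this threshold, the function is quadratic in the special features. Their pairwise interactions are positive in the upper half of the band and negative in the lower half. Positive interactions give the larger $A_i$ to features with value 0, and negative interactions to features with value 1. Each instance gives more weight to the half of the band on its own side. So, in both classes, the opposing special features come first. ∎

The next result shows that the exceptional fraction cannot be much smaller.

**Proposition 3.** Let $\kappa$ be a monotone classifier on $n$ features, with $p=\mathbb E\kappa$. On a fraction at least

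$$\frac{(p(1-p))^{3/2}}{4\sqrt n}$$

of the instances, every top-ranked feature is pivotal, and hence necessary. For balanced $\kappa$ this bound is $1/(32\sqrt n)$.

*Proof idea.* Each $A_i$ solves a discrete elliptic equation whose source is the set where $i$ is pivotal. The maximum $M=\max_iA_i$ satisfies a corresponding inequality, whose source is the set where every top-ranked feature is pivotal. If that set is small, then $M$ has small mean and small energy. We can then cut off the region where $M$ is large at little cost. By efficiency, the remaining small Shapley values must account for most of the variance of $\kappa$. This is impossible, because a monotone function has only $O(\sqrt n)$ pivotal features on average. ∎

Propositions 2 and 3 give the bounds on $\delta(n)$ stated in Section 1.

In Proposition 2 the top-ranked feature opposes the prediction, and nothing is claimed about the size of its lead. A user might try to avoid the issue by ignoring opposing features or near ties. Neither precaution suffices.

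**Proposition 4.** For every sufficiently large $n$ and every $\Gamma\ge1$, there is a balanced monotone function of $n$ features, with a set of at least $\log_2n$ special features, such that the following hold on all but a $3\sqrt\Gamma\,n^{-1/4}\ln n$ fraction of the instances.

1. Every special feature is irrelevant.
2. The absolute Shapley value of each special feature exceeds $\Gamma$ times that of each non-special feature.
3. Both signs occur among the Shapley values of the special features.

*Proof idea.* The special features are consulted only when one block of votes is unusually high and another is unusually low. From a typical instance, reaching this region requires both raising and lowering features, which makes the special features irrelevant. Their Shapley values still register the probability of the region, and this can be much larger than the influence of one vote. ∎

Finally, I5 can be frequent even for linear classifiers, although there it requires an opposing feature.

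**Proposition 5.** Fix $p,\varepsilon\in(0,1)$. For every sufficiently large $n$, there is a threshold function with positive integer weights of size $O(n^4)$ and with $\mathbb E\kappa=p+o(1)$ that exhibits I5 on at least a $1-\varepsilon$ fraction of the instances of class 1.

On the other hand, at every instance of a threshold function with positive weights, a feature that maximizes $|\mathsf{Sv}|$ among the supporting features is relevant.

*Proof idea.* Take a vote in which a tie is resolved as class 1 exactly when $k$ special features all have value 1. The vote gives all features the same $A_i$ up to $O(\log n/n)$. The tie rule gives the special features with value 0 an advantage of order $1/\sqrt n$. The second statement follows from an exchange argument. ∎

Taking $p$ close to 1 shows that the overall fraction of I5 instances of an unbalanced threshold function can be arbitrarily close to 1.

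## 5 Conclusions

Under the uniform distribution, a balanced monotone Boolean classifier can rank an irrelevant feature first on almost every instance. In the worst case, the fraction of instances that escape the issue is $n^{-1/2}$, up to a factor $O(\log^2n)$.

Three questions remain open. The first is whether the logarithmic factor can be removed. The second is whether the exponent $1/4$ in Proposition 4 is optimal. The third is whether a balanced threshold function can exhibit I5 on almost all instances of both classes.

## A Detailed Proofs

### Proof of Proposition 1

The weight of $\mathcal S$ in $\mathsf{Sv}(i;\mathbf v)$ equals $\int_0^1\rho^{|\mathcal S|}(1-\rho)^{n-1-|\mathcal S|}d\rho$. The difference $\phi(\mathcal S\cup\{i\})-\phi(\mathcal S)$ is $v_i-\frac12$ times the average of $D_i\kappa$ over the points agreeing with $\mathbf v$ on $\mathcal S$. Fixing each feature with probability $\rho$ and drawing the others uniformly produces $\mathbf v^\rho$. Since $D_i\kappa\in\{0,1\}$, this proves (1).

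A set that omits a pivotal feature is not sufficient. If $v_i\ne\kappa(\mathbf v)$, then by monotonicity a sufficient set remains sufficient when $i$ is removed. ∎

### Estimates for sums of independent signs

Let $\mathbf y\in\{-1,1\}^m$ and $\ell(\mathbf y)=\sum_jy_j$. The sum $\ell(\mathbf y^\rho)$ has mean $\rho\,\ell(\mathbf y)$ and variance $V=m(1-\rho^2)$. For $t\equiv m\pmod2$, put $P_\rho(t)=\Pr[\ell(\mathbf y^\rho)=t]$.

For all real $\omega_1,\dots,\omega_m$,

$$\Big|\mathbb E\,e^{\mathrm i\sum_j\omega_jy^\rho_j}\Big|=\prod_j\big(1-(1-\rho^2)\sin^2\omega_j\big)^{1/2}\le\exp\Big(-\frac{1-\rho^2}{2}\sum_j\sin^2\omega_j\Big).\tag{2}$$

Fourier inversion on $[-\pi/2,\pi/2]$ gives $P_\rho(t)=O((1+V)^{-1/2})$ and $|P_\rho(t+2)-P_\rho(t)|=O((1+V)^{-1})$. Therefore

$$\int_0^1\max_tP_\rho(t)\,d\rho=O\Big(\frac1{\sqrt m}\Big),\qquad\int_0^1\max_t|P_\rho(t+2)-P_\rho(t)|\,d\rho=O\Big(\frac{\ln m}{m}\Big).\tag{3}$$

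Let $\Psi$ be the upper tail of the standard normal distribution, and put $z=(t-\rho\,\ell(\mathbf y))/\sqrt V$. Uniformly for $\rho\le1/2$,

$$\Pr[\ell(\mathbf y^\rho)>t]=\Psi(z)+O(m^{-1/2}),\qquad P_\rho(t)=\frac{2e^{-z^2/2}}{\sqrt{2\pi V}}+O(m^{-3/4}).\tag{4}$$

The first estimate is the Berry–Esseen theorem and holds for all real $t$. The second follows from it by averaging over $\lceil m^{1/4}\rceil$ consecutive levels, since adjacent levels differ in probability by $O(1/m)$.

### Proof of Proposition 2

Write feature values as $\pm1$, with $-1$ standing for 0. Choose an integer $k\in[8\log_2n,\,8\log_2n+4)$ such that $m=n-k\equiv2\pmod4$. There are $k$ special features $\mathbf x$ and $m$ ordinary features $\mathbf y$.

**Step 1: the function.** Put

$$G=200k,\qquad Q=5mG,\qquad b=\lfloor m/(2k^2)\rfloor .$$

For even $t$, define

$$\alpha(t)=2kb\max(G-|t|,0),\qquad\beta(t)=b\,\mathrm{sgn}(t)\max\big(\min(|t|,G-|t|),0\big),\qquad\gamma(t)=2\,[t=0],$$

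$$H(\mathbf x,t)=3mt+\alpha(t)\sum_ix_i+\beta(t)\sum_{i<j}x_ix_j+\gamma(t)\sum_ii\,x_i .$$

Let $h(\mathbf y)=\sum_jj\,y_j$ be the checksum. Let $\Lambda$ be the triangle wave of period $4Q$ with $\Lambda(u)=u$ on $[-Q,Q]$ and $\Lambda(u)=2Q-u$ on $[Q,3Q]$. The classifier is

$$\kappa=[Z>0],\qquad Z(\mathbf x,\mathbf y)=H(\mathbf x,\ell(\mathbf y))+\Lambda(h(\mathbf y)).$$

**Step 2: balance and monotonicity.** Since $m\equiv2\pmod4$, the integers $\ell(\mathbf y)$ and $H$ are even, while $h(\mathbf y)$ and $\Lambda(h(\mathbf y))$ are odd. So $Z$ is never zero. Negating all features negates $Z$, and hence $\kappa$ is balanced.

Raising $x_i$ increases $Z$ by $2\Delta_i$, where, with $t=\ell(\mathbf y)$,

$$\Delta_i=\alpha(t)+\beta(t)\sum_{j\ne i}x_j+i\,\gamma(t)\;\ge\;\alpha(t)/2\;\ge\;0.\tag{5}$$

Here we used $k|\beta|\le\alpha/2$.

Raising $y_j$ increases the first term of $H$ by $6m$. The other three terms change by at most $4k^2b+k^2b+k(k+1)\le4m$ in total, and $\Lambda(h)$ changes by at most $2m$. So $Z$ increases by an amount in $[0,12m]$. Thus $\kappa$ is monotone.

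The definitions also give

$$|H(\mathbf x,t)|\le Q\ \text{ if }|t|\le G,\qquad \mathrm{sgn}(\ell(\mathbf y))\,Z>12m\ \text{ if }|\ell(\mathbf y)|\ge2G.\tag{6}$$

**Step 3: typical instances.** Let $C_0$ be a large constant. Call $(\mathbf x,\mathbf y)$ *typical* if each sign occurs at least $k/8$ times in $\mathbf x$ and

$$C_0\ln^2m\le|\ell(\mathbf y)|\le\sqrt{2m\ln m}.$$

Each value of $\ell$ has probability $O(m^{-1/2})$. Together with Hoeffding's inequality, this shows that only an $O(\log^2n/\sqrt n)$ fraction of the instances is not typical.

Fix a typical instance. Negating all features exchanges the classes and preserves every $A_i$, so we may assume $\ell(\mathbf y)>0$. By (6), the class is 1.

Put $K(t)=\int_0^1P_\rho(t)\,d\rho$. Applying (4) for $\rho\le1/\sqrt{\ln m}$, and then (3), gives

$$\Omega\big((m\ln m)^{-1/2}\big)\le K(0)\le O(m^{-1/2}),\qquad K(t)=(1+o(1))K(0)\ \text{ for }|t|\le2G.\tag{7}$$

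**Step 4: the checksum is nearly uniform in the band.** We claim that, for every $\rho$, every even $t$ with $|t|\le2G$, and every odd residue $r$ modulo $4Q$,

$$\Big|\Pr[\ell(\mathbf y^\rho)=t,\ h(\mathbf y^\rho)\equiv r]-\frac{P_\rho(t)}{2Q}\Big|\le m^{-6}.\tag{8}$$

Suppose first that $V<19200\,G^2\ln m$. Then $V=O(\ln^3m)$ and $\rho\ge1/2$. The mean of $\ell(\mathbf y^\rho)$ exceeds $2G$ by at least $a=(C_0/4)\ln^2m$. Bernstein's inequality gives

$$P_\rho(t)\le\exp\Big(-\frac{a^2}{2V+4a/3}\Big)\le m^{-6}$$

when $C_0$ is large enough. Both terms in (8) then lie in $[0,m^{-6}]$.

Now suppose that $V\ge19200\,G^2\ln m$. By Fourier inversion in both variables, the left side of (8) is at most the supremum of the left side of (2) over the choices

$$\omega_j=\theta+j\omega,\qquad\theta\in\mathbb R,\qquad\omega=\frac{\pi u}{2Q},\qquad u=1,\dots,2Q-1 .$$

Since $\sin^2$ is even and has period $\pi$, we may assume $\pi/(10mG)\le\omega\le\pi/2$. Let $d=\min(m/2,\lfloor\pi/(2\omega)\rfloor)$, so that $\pi/(20G)\le d\omega\le\pi/2$.

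For each $j\le m/2$, one of $\omega_j,\omega_{j+d}$ is at distance at least $\pi/(40G)$ from $\pi\mathbb Z$. Its squared sine is at least $1/(400G^2)$. Each index occurs in at most two of these pairs, so $\sum_j\sin^2\omega_j\ge m/(1600G^2)$. Hence (2) is at most $\exp(-V/(3200G^2))\le m^{-6}$, which proves (8).

Summed over all $t$ and $r$, the errors in (8) are $O(m^{-4})$. Also, $\Lambda$ maps the odd residues two-to-one onto the $Q$ odd integers in $(-Q,Q)$. We may therefore treat $\Lambda(h)$ as independent and uniform on these integers when $|\ell|\le2G$, at a cost of $O(m^{-4})$ in probability.

**Step 5: special features outrank ordinary ones.** If an ordinary feature is pivotal, then $|Z|\le12m$, and so $|\ell|\le2G$ by (6). Given the special features and $\ell$, at most $12m$ of the $Q$ values of $\Lambda$ satisfy $|Z|\le12m$. By (7), every ordinary feature $j$ has

$$A_j\le\frac{12m}{Q}(2G+1)(1+o(1))K(0)+O(m^{-4})\le5K(0).$$

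Now consider a special feature $i$. If $H$ is even and $|H|\le Q$, the fraction of the values of $\Lambda$ with $H+\Lambda>0$ is $\frac12+\frac H{2Q}$. By (6), when $|t|\le G$, feature $i$ is therefore pivotal for a fraction exactly $\Delta_i/Q$ of these values. This also holds for $|t|>G$, where $\Delta_i=0$.

The sum of $\alpha(t)$ over even $t$ is $kbG^2$. So (5) and (7) give

$$A_i\ge\frac{kbG^2}{2Q}(1-o(1))K(0)-O(m^{-4})=(10-o(1))K(0).$$

Thus every special feature outranks every ordinary feature.

**Step 6: the order of the special features.** The points $\mathbf x^\rho$ and $\mathbf y^\rho$ are independent, and $\mathbb E\,x^\rho_j=\rho x_j$. Integrating the expectation of $\Delta_i$ over $\rho$ gives

$$Q\,A_i=W-x_iJ+2i\,K(0)+O(m^{-2}),\qquad J=\int_0^1\rho\;\mathbb E\,\beta(\ell(\mathbf y^\rho))\,d\rho.\tag{9}$$

Here $W=\sum_t\alpha(t)K(t)+J\sum_jx_j$ is the same for all special features.

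To bound $J$, start a process $Y_u$ at $\mathbf y$ and flip each coordinate independently at rate $1/2$. Then $Y_u$ has the law of $\mathbf y^\rho$ with $\rho=e^{-u}$, so

$$J=\mathbb E\int_0^\infty e^{-2u}\beta(\ell(Y_u))\,du .$$

This expectation depends on the starting point only through $\ell$. It is an odd function of $\ell$, because $\beta$ is odd, and so it vanishes at level 0. By the strong Markov property, we may stop the integral when $\ell(Y_u)$ first reaches 0. Until then the integrand is nonnegative.

Before reaching level 0, the process first visits level 2, at some time $T$. It stays there for an exponential time of rate $m/2$. Since $\beta(2)=2b$,

$$J\ge\mathbb E[e^{-2T}]\cdot\frac{2b}{m/2+2}.$$

Choose $u_0$ with $e^{-u_0}=1/\sqrt{\ln m}$. By (4), $\Pr[T\le u_0]\ge\Pr[\ell(Y_{u_0})\le0]=\Omega(1)$. Hence $\mathbb E[e^{-2T}]=\Omega(1/\ln m)$ and $J=\Omega(1/\ln^3m)$.

By (7), $2kK(0)=o(J)$ and $m^{-2}=o(K(0))$. So (9) ranks all special features with $x_i=-1$ above those with $x_i=1$, and it leaves no ties. There are at least $k/8\ge\log_2n$ special features with $x_i=-1$. They oppose the prediction, so they are irrelevant by Proposition 1. ∎

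### Proof of Proposition 3

Expectations are over a uniform point $\mathbf v\in\{0,1\}^n$. Put $\sigma=\sqrt{p(1-p)}$ and $M=\max_iA_i$. Let $B$ be the set of points at which every top-ranked feature is pivotal, and let $\mu=\Pr[B]$.

**Step 1: an inequality for $M$.** Let $\mathbf v^{\oplus j}$ denote $\mathbf v$ with feature $j$ flipped, and define

$$Lg(\mathbf v)=\tfrac12\sum_j\big(g(\mathbf v)-g(\mathbf v^{\oplus j})\big).$$

Then $\mathbb E[Lg]=0$ and $\mathbb E[f\,Lg]=\frac14\sum_j\mathbb E[D_jf\,D_jg]$.

A parity function $\chi$ of $d$ features satisfies $L\chi=d\chi$ and $\int_0^1\mathbb E[\chi(\mathbf v^\rho)\mid\mathbf v]\,d\rho=\chi(\mathbf v)/(d+1)$. Expanding $D_i\kappa$ in parities gives $(L+1)A_i=D_i\kappa$.

If $i$ is top-ranked at $\mathbf v$, then $M=A_i$ at $\mathbf v$ and $M\ge A_i$ at its neighbours. Hence $(L+1)M(\mathbf v)\le D_i\kappa(\mathbf v)$. This holds for every top-ranked feature, so

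$$(L+1)M\le\mathbf 1_B.\tag{10}$$

Taking expectations gives $\mathbb EM\le\mu$. In particular $\mu>0$, since $\kappa$ is not constant.

**Step 2: a cutoff.** Put

$$\lambda=4\mu/\sigma^2,\qquad N=\min(M,\lambda),\qquad\eta=1-N/\lambda .$$

Multiply (10) by $N$ and take expectations. Since $NM\ge0$ and $D_jN\,D_jM\ge(D_jN)^2$, we obtain $\frac14\sum_j\mathbb E(D_jN)^2\le\lambda\mu$. Thus $\sum_j\mathbb E(D_j\eta)^2\le\sigma^2$. By Cauchy–Schwarz and $\mathbb EM\le\mu$,

$$\sum_j\mathbb E|D_j\eta|\le\sigma\sqrt n,\qquad\mathbb E[1-\eta]\le\sigma^2/4.\tag{11}$$

Monotonicity and Cauchy–Schwarz also give the usual bound on total influence:

$$\sum_j\mathbb E|D_j\kappa|=4\,\mathbb E\Big[(\kappa-p)\sum_j(v_j-\tfrac12)\Big]\le2\sigma\sqrt n.\tag{12}$$

**Step 3: efficiency.** By (1), $\kappa-p=\sum_i(v_i-\frac12)A_i$. Multiply this identity by $g=(\kappa-p)\eta$. Since $A_i$ does not depend on $v_i$,

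$$\mathbb E[(\kappa-p)^2\eta]=\tfrac14\sum_i\mathbb E[A_i\,D_ig].$$

By (11), the left side is at least $3\sigma^2/4$.

If $D_ig\ne0$ on an edge in direction $i$, then $\eta>0$ at one of its endpoints. At that endpoint $A_i\le M<\lambda$, and $A_i$ has the same value at the other endpoint. Moreover $|D_ig|\le|D_i\kappa|+|D_i\eta|$. By (11) and (12), the right side is therefore at most $3\lambda\sigma\sqrt n/4$.

It follows that $\lambda\ge\sigma/\sqrt n$, that is, $\mu\ge\sigma^3/(4\sqrt n)$. ∎

### Proof of Proposition 4

Put $\varepsilon=\sqrt\Gamma\,n^{-1/4}\ln n$. We may assume $\varepsilon<1/3$, since otherwise the statement is vacuous.

Let $k$ be the least odd integer with $k\ge\log_2n$, and let $m$ be the largest odd integer with $3m+k\le n$. Use $k$ special features $\mathbf x$ and three blocks of $m$ features, all written as signs. Let $\ell_1,\ell_2,\ell_3$ be the sums of the blocks. Any remaining features are unused.

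Choose $\theta$ with $\Psi(\theta)=\varepsilon$, so that $0<\theta\le\sqrt{\ln n}$. Define

$$R=[\ell_2>\theta\sqrt m],\qquad S=[\ell_3\ge-\theta\sqrt m],$$

$$\kappa=(R\land S)\lor\big(S\land[\ell_1>0]\big)\lor\big(R\land[\textstyle\sum_ix_i>0]\big).$$

This function is monotone. It is 1 when $R=S=1$ and 0 when $R=S=0$, and these two events are equally likely. Otherwise it equals one of two balanced majorities, each independent of $R$ and $S$. So $\kappa$ is balanced.

Consider the instances at which $R=0$, $S=1$, $|\ell_2|,|\ell_3|\le\sqrt{m\ln n}$, and both signs occur in $\mathbf x$. By (4) and Hoeffding's inequality, the other instances form a fraction at most $2\varepsilon+O(n^{-1/2})\le3\varepsilon$.

**Irrelevancy.** Let $\mathcal X$ be sufficient for such an instance.

- If the class is 1, set all features outside $\mathcal X$ to $-1$. Then $R$ is still 0, so $S=1$ and $\ell_1>0$.
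- If the class is 0, set all features outside $\mathcal X$ to $1$. Then $S$ is still 1, so $R=0$ and $\ell_1<0$.

In both cases the class of this extreme point does not depend on $\mathbf x$. By monotonicity, $\mathcal X$ remains sufficient when its special features are removed. This proves item 1.

**Shapley values.** A feature in a block can be pivotal for only one value of the sum of the rest of its block. By (3), it has $A_j=O(n^{-1/2})$.

A special feature is pivotal when $R=1$, $S=0$ and the other special features sum to zero. These three events are independent at the noisy point. Let $\rho\le1/\ln n$. By (4), each of the first two has probability at least

$$\Psi\big(\theta+2/\sqrt{\ln n}\big)-O(n^{-1/2})=\Omega(\varepsilon),$$

where we used $|(\ln\Psi)'(z)|\le z+1$ for $z\ge0$. The third has probability at least $(1-\rho)^k\,\Omega(k^{-1/2})=\Omega(1/\sqrt{\ln n})$. Hence

$$A_i=\Omega\big(\varepsilon^2/\ln^{3/2}n\big)=\Omega\big(\Gamma\sqrt{(\ln n)/n}\big).$$

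This proves item 2 for large $n$. Item 3 follows from (1). ∎

### Proof of Proposition 5

We use 0/1 values. For features $i\ne j$, let $E_{ij}(\mathbf x)$ be the value of $\kappa$ with $(x_i,x_j)$ set to $(1,0)$, minus its value with $(x_i,x_j)$ set to $(0,1)$. If $v_i=v_j$, these two coordinates of $\mathbf v^\rho$ have the same law. Expanding $D_i\kappa$ and $D_j\kappa$ then gives

$$A_i(\mathbf v)-A_j(\mathbf v)=\int_0^1\mathbb E\,E_{ij}(\mathbf v^\rho)\,d\rho.\tag{13}$$

For a threshold function, $E_{ij}\ge0$ everywhere if $w_i\ge w_j$, and $E_{ij}\le0$ everywhere otherwise.

**Step 1: a function with two weights.** Fix $k\ge2$ with $2^{-k}\le\varepsilon p/4$, and put $m=n-k$. Let $s$ count the ones among $k$ special features $\mathbf x$, and let $t$ count the ones among $m$ ordinary features $\mathbf y$. Choose $\theta$ with $\Psi(\theta)=p$, and let $\tau=\lfloor(m+\theta\sqrt m)/2\rfloor$. Define

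$$\kappa_0=\big[\,t+s+[s=k]>\tau\,\big]=\big[\,kt+(k+1)s\ge k(\tau+1)\,\big].$$

Put $r=\lfloor\sqrt m\rfloor$. Call an instance *typical* if $s<k$, if $|t-m/2|\le C\sqrt m$, and if at least $r/3$ of $y_1,\dots,y_r$ are zero. For a large constant $C$ and large $n$, at most an $\varepsilon p/2$ fraction of the instances is not typical. Fix a typical instance. Implicit constants below may depend on $p$ and $\varepsilon$.

Let $q(\rho)$ be the probability that $\mathbf y^\rho$ has exactly $\tau$ ones. Let $\pi_i(\rho)$ be the probability that all special features other than $i$ equal 1 in $\mathbf x^\rho$.

Given the special features, an ordinary feature is pivotal for exactly one count of the other ordinary features. A special feature is pivotal for two values of $t$ if the other special features are all 1, and for one value otherwise. All these counts are within $k+1$ of $\tau$. By (3), up to errors $O(\ln m/m)$,

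$$A_j=\int_0^1q\,d\rho\quad(j\text{ ordinary}),\qquad A_i=\int_0^1q\,(1+\pi_i)\,d\rho\quad(i\text{ special}).$$

Suppose $x_i=0$ and $x_{i'}=1$. Then $\pi_i-\pi_{i'}$ equals $\rho$ times the probability that the other $k-2$ special features are all 1, so it is nonnegative. For $\rho\in[1/4,1/2]$, both $\pi_i$ and $\pi_i-\pi_{i'}$ are at least $4^{-k}$, and $q=\Omega(m^{-1/2})$ by (4). So the special features with value 0 exceed all other features by $\Omega(m^{-1/2})$.

**Step 2: removing ties.** Put $e=\sum_{j\le r}y_j+\sum_ii\,x_i$ and $e_0=r+k(k-1)/2$. Define

$$\kappa=\big[\,n^4(t+s)+n^2s+e\ \ge\ n^4\tau+n^2(k-1)+e_0\,\big].$$

For large $n$, this differs from $\kappa_0$ exactly at the points where $t+s=\tau$, a single special feature $i$ is zero, and at most $k-i$ of $y_1,\dots,y_r$ are zero. By (4), $\mathbb E\kappa=p+o(1)$.

At a typical instance and for every $\rho$, the probability that $\mathbf y^\rho$ has at most $k$ zeros among its first $r$ coordinates is $e^{-\Omega(\sqrt m)}$. Every $A_i$ changes by at most this amount, so the gap from Step 1 remains.

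Let $i>i'$ be special features with value 0. Then $w_i>w_{i'}$, so $E_{ii'}\ge0$. Moreover $E_{ii'}=1$ when the other special features are all 1, $t=\tau-k+1$, and exactly $k-i'$ of $y_1,\dots,y_r$ are zero. Since $\mathbf v^\rho$ has full support for $\rho<1$, (13) gives $A_i>A_{i'}$.

Thus a typical instance has a unique top-ranked feature, and this feature has value 0. In class 1 it is irrelevant by Proposition 1. This proves the first statement.

**Step 3: supporting features.** Let $\kappa$ be any threshold function with positive weights. By complementing the features and the class, we may assume $\kappa(\mathbf v)=1$. Let $i$ maximize $A_i$ among the features with value 1, and let $\mathcal X$ be an AXp. It is nonempty, and all its features have value 1.

If $i\in\mathcal X$, then $i$ is relevant. Otherwise pick $j\in\mathcal X$. Since $A_i\ge A_j$ and $E_{ij}$ does not take both signs, (13) forces $E_{ij}\ge0$ everywhere. A set of features with value 1 is sufficient exactly when $\kappa$ is 1 at its indicator vector. Hence $(\mathcal X\setminus\{j\})\cup\{i\}$ is sufficient, while $\mathcal X\setminus\{j\}$ is not. Any AXp contained in the former set contains $i$, so $i$ is relevant. ∎
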